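# Steering the Absolute Probability Sequence: Exact Distributed Stochastic Approximation over Arbitrary Time-Varying Directed Graphs

Claude

*Autonomous unpublished manuscript*

## Abstract

Consensus-based stochastic approximation over a time-varying directed graph weighs the agents by the absolute probability sequence of its interaction matrices. In general this sequence depends on future graphs and does not converge. This paper shows that the agents can steer it through their consensus weights alone. We give a causal weight rule that makes the sequence converge to any prescribed positive stochastic vector on every graph sequence that is jointly strongly connected infinitely often. The rule uses labels and control messages, but no out-degrees, reverse links or connectivity bound.

For step-sizes of order $1/t$, we then determine exactly when the unmodified consensus recursion can be made to converge to the straight-average equilibrium. The time $\ell(t)$ that the network needs to become jointly strongly connected after time $t$ must be $o(t)$. The rule thus succeeds whenever a clairvoyant choice of weights could. For $N$ agents with independent samples and $\ell(t)\le L_t$, the mean-square error is of order $1/(Nt)+\mathrm{poly}(N)(L_t/t)^2$. Earlier bounds for such recursions were exponential in $N$ and $L$. Fixed step-sizes are also treated. For bounded $L_t$, the rate $1/t$ persists when the links depend on the data, a case in which standard weights can converge outside the convex hull of the local equilibria.

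## 1 Introduction

Many algorithms for multi-agent reinforcement learning and optimization have the form

$$
v_t^i=\sum_{j\in\mathcal N_t^i}w_t^{ij}\theta_t^j,\qquad \theta_{t+1}^i=v_t^i+\alpha_t\,g^i(v_t^i,X_t).\tag{1}
$$

Agent $i$ averages the estimates of its in-neighbors and then takes a local step driven by a Markov chain $\{X_t\}$. Linear stochastic approximation, which includes temporal difference (TD) learning, is the case $g^i(\theta,x)=A(x)\theta+b^i(x)$. If the matrices $W_t=[w_t^{ij}]$ are doubly stochastic, all agents count equally in the limit. Over one-way links an agent can normalize its row of $W_t$, but it does not see its column.

Lin, Gupta and Liu [1] gave finite-time bounds for the linear case with row-stochastic $W_t$. They showed that agent $i$ is weighted at time $t$ by $\pi_t^i$, where $\{\pi_t\}$ is the absolute probability sequence of $\{W_t\}$. Their theory has four limitations.

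- It assumes that $\pi_t$ converges (Assumption 6 of [1]), and the limit is described as uncontrollable. The question of which networks admit this assumption is left open.
- The straight average is recovered by a different algorithm, based on push-sum. It needs the current out-degrees and is analyzed only for diminishing step-sizes.
- The graphs must be jointly strongly connected over every $L$ rounds, and the constants are exponential in $NL$ in the worst case.
- The graphs are fixed in advance, although the links between mobile agents depend on the state of the system.

This paper removes all four limitations while leaving (1) unchanged. The agents only choose their weights differently, with the help of control information attached to their messages.

Several lines of work are related. Asymptotic results for random stochastic matrices appear in [2, 3]. On a fixed digraph, the agents can balance the weights [4, 5] or estimate the Perron vector [6], but both approaches use the same links repeatedly. Push-sum [7, 8] handles changing graphs and can attain network-independent asymptotic error [9], provided that out-degrees are known. Stochastic Push-Pull can lose linear speedup on time-varying digraphs [10].

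The closest work is that of Liang, Song and Yuan [11], who also consider labelled agents without out-degree information. They observed that a limit which is not yet determined can be controlled instead of estimated. In their protocol, each agent stores its initial vector, tracks $N$ coefficients, and adds a correction after every consensus step. Their guarantee assumes uniform connectivity, and its worst-case time bound is exponential in $NL$. Labelled agents could also stop mixing and relay raw values to a collector. These methods do not make the absolute probability sequence of (1) converge to a prescribed vector.

**Technical Innovation and Contributions.** Theorem 1 shows that any positive limit of $\pi_t$ can be enforced on any graph sequence that keeps reconnecting. To our knowledge, this is the first such result for unpredictable directed graphs. It implies that the plain iteration $x_{t+1}=W_tx_t$ can compute the exact average with no bound on the time between connections. With standard weights, even consensus can fail in that setting [12]. Theorem 2 gives finite-time bounds for (1) with polynomial network constants, allowing nonlinear and agent-dependent dynamics. Theorem 3 gives the necessary and sufficient condition on the network.

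The construction starts from the observation in [1] that the normalized push-sum weights form an absolute probability sequence. We let receivers *pull* weight from senders, in an order that allows the senders to be debited afterwards. This makes $\pi_t$ a function of the past. Prices then keep $\pi_t$ near its target, and an integral term bounds the accumulated deviation.

The use of prices follows back-pressure routing [13]. Subset-sum invariants like ours occur in adversarial load balancing [14]. We also use the quadratic comparison function of [15] and the Poisson equation method for Markovian noise [16].

**Notation.** We write $|\cdot|$ for the Euclidean norm and for cardinality, and $z(S)=\sum_{i\in S}z^i$. The target is a positive stochastic vector $p$ with smallest entry $p_{\min}$. The straight average corresponds to $p=\mathbf 1/N$.

## 2 Steering the Absolute Probability Sequence

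There are $N\ge2$ agents. Each knows its label in $\{1,\dots,N\}$, the target $p$, and the round number. In round $t$, each agent broadcasts one message, which is received along the edges of a directed graph $\mathbb G_t$. It does not learn who received the message, or how many did. The in-neighbor set $\mathcal N_t^i$ always contains $i$. A stochastic matrix $W_t$ is *compliant* if $w_t^{ij}=0$ for $j\notin\mathcal N_t^i$. An agent may give weight zero to an in-neighbor.

**Definition 1.** Let $\ell(t)$ be the least $\ell$ for which $\mathbb G_t\cup\dots\cup\mathbb G_{t+\ell-1}$ is strongly connected. The interval $[t,t+\ell(t))$ is called a *window*. The graph sequence is *recurrently connected* if $\ell(t)<\infty$ for all $t$.

**Definition 2.** Stochastic vectors $\{\pi_t\}$ form an *absolute probability sequence* for $\{W_t\}$ if $\pi_{t+1}^\top W_t=\pi_t^\top$ for all $t$.

**The weight rule.** Put $Q=4N^3$. Fix tolerances $\frac12\ge\eta_0\ge\eta_1\ge\dots>0$ with $\eta_k\le(1+1/Q)\eta_{k+1}$, and put $\varepsilon_k=\eta_kp_{\min}/Q$.

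The rule runs in phases $k=0,1,\dots$. Phase $k$ has a *ledger* $(y_k,J_k)\in\mathbb R^N\times\mathbb R^N$, with $y_0=p$ and $J_0=0$. Its *prices* are

$$
z_k=\frac{y_k-p}{\varepsilon_k}+J_k .
$$

Its *root* is the agent with the largest price, with ties broken by label.

1. **Start.** The root of phase $0$ is in that phase from time $0$. The root of phase $k\ge1$ enters it at the end of the first round in which it holds all $N-1$ reports of phase $k-1$.

2. **Pull.** Every other agent $i$ waits for the first round $t$ in which it hears an agent in phase $k$. It takes the one with the smallest label as its *parent* $j$, and sets
$$
f=\begin{cases}2N\varepsilon_k,&z_k^j>z_k^i,\\ \varepsilon_k,&\text{otherwise,}\end{cases}
\qquad w_t^{ij}=\frac{f}{y_k^i+f},\qquad w_t^{ii}=1-w_t^{ij}.\tag{2}
$$
It creates the *report* $(k,i,j,t)$ and enters phase $k$ at the end of the round. In any round in which it does not pull, an agent uses $w_t^{ii}=1$.

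3. **Relay.** Along with its estimate, an agent broadcasts its label, its phase, and all reports it knows from that phase and the preceding one.

4. **Update the ledger.** Let $\pi_0=p$. Obtain $\pi_{t+1}$ from $\pi_t$ by moving the amount $f$ from entry $j$ to entry $i$ for each pull in round $t$. Let $t_0=0$, and let $t_{k+1}-1$ be the last round with a pull of phase $k$. With $I_k=[t_k,t_{k+1})$ and $D_k=\max_{l\le k}|I_l|$, set
$$
y_{k+1}=\pi_{t_{k+1}},\qquad J_{k+1}=J_k+\frac1{QD_k\varepsilon_k}\sum_{t\in I_k}(\pi_{t+1}-p).\tag{3}
$$

An agent can evaluate (3) as soon as it holds all reports of phase $k$. The control information has $O(N\log(N(t+1)))$ bits per message. Appendix B reduces this to logarithmic size.

To measure disagreement among vectors $x=(x^1,\dots,x^N)$, define the seminorm

$$
|x|_t=\Big(\sum_i\pi_t^i\Big|x^i-\sum_j\pi_t^jx^j\Big|^2\Big)^{1/2}.
$$

**Theorem 1.** *On every recurrently connected graph sequence, all phases end and the matrices $W_t$ are stochastic and compliant. The vectors $\pi_t$ form an absolute probability sequence for them, and $\pi_t$ depends only on $\mathbb G_0,\dots,\mathbb G_{t-1}$. Moreover:*

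*(a) For $t_k\le t\le t_{k+1}$, we have $\|\pi_t-p\|_\infty\le\eta_kp_{\min}$. In particular, $\pi_t\to p$ if $\eta_k\to0$.*

*(b) If $\sum_k\eta_k=\infty$, then $W_t\cdots W_s\to\mathbf 1\pi_s^\top$ for every $s$. Hence the absolute probability sequence is unique, and $x_{t+1}=W_tx_t$ converges to $(p^\top x_0)\mathbf 1$.*

*(c) Suppose that $\ell(t)\le L_t$ for a nondecreasing sequence $\{L_t\}$. Put $\Lambda_t=N^5L_t/p_{\min}$ and $K_t=32\Lambda_t/\eta_t$. Then, for all $t\ge s\ge0$ and all $x$,*

$$
\Big\|\sum_{r=0}^{t}(\pi_{r+1}-p)\Big\|_1\le5N^4L_t,\tag{4}
$$

$$
|W_{t-1}\cdots W_sx|_t\le2\exp\Big(-\sum_{r=s}^{t-1}\frac1{K_r}\Big)|x|_s.\tag{5}
$$

The choice $\eta_k=\frac12(1+k/Q)^{-1/2}$ therefore enforces Assumption 6 of [1] with limit $p$. The choice $\eta_k=\frac12$ and $p=\mathbf 1/N$ gives average consensus to accuracy $\delta$ in $O(N^6L\log(N/\delta))$ rounds when $\ell(t)\le L$.

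**Remark 1.** The trade-off between accuracy and mixing speed is unavoidable. Suppose that in round $t$ agent $i$ places total weight $w$ on other agents, and no other agent hears $i$. Then every absolute probability sequence satisfies $\pi_t^i=(1-w)\pi_{t+1}^i$. Keeping $\pi^i$ within a factor $1\pm\eta$ of $p^i$ forces $w\le2\eta$. On sequences with one link per round, mixing then takes $\Omega(1/\eta)$ rounds. In particular, $\pi_t$ can converge to a positive limit on such sequences only if the off-diagonal weights vanish. $\Box$

**Technical Challenge and Proof Sketch.** A sender does not know how much weight has been taken from it, so it does not know its current entry of $\pi_t$. It needs that entry only when it pulls. Within a phase, every agent pulls before anyone pulls from it, so its ledger entry is exact at that moment.

The network decides which spanning tree is formed in each phase. Suppose that the total price of a set $S$ comes close to a certain concave bound. Then every price in $S$ exceeds every price outside it, so the root lies in $S$. Any spanning tree must carry a large transfer out of $S$, and this outweighs all the small transfers into $S$.

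## 3 Distributed Stochastic Approximation

We now run (1) with the weights (2), from deterministic initial estimates in $\mathbb R^d$.

**Assumption 1.** The process $\{X_t\}$ is a time-homogeneous Markov chain with respect to a filtration $\{\mathcal F_t\}$. There are maps $\bar g^i:\mathbb R^d\to\mathbb R^d$, a point $\theta^*$, a symmetric positive definite matrix $P$, and a number $\tau$ with the following properties.

(i) The map $\bar g=\sum_ip^i\bar g^i$ satisfies $\bar g(\theta^*)=0$ and
$$2(\theta-\theta^*)^\top P\bar g(\theta)\le-|\theta-\theta^*|^2\quad\text{for all }\theta.$$

(ii) Write $\|h\|=|h(\theta^*)|+\mathrm{Lip}(h)$, and let $g_n^i(\cdot,x)=\mathbf E[g^i(\cdot,X_n)\mid X_0=x]-\bar g^i$. For every $i$,
$$
\|\bar g^i\|+\sum_{n\ge0}\sup_x\|g_n^i(\cdot,x)\|\le\tau .
$$

Let $\gamma_{\min}$ and $\gamma_{\max}$ be the extreme eigenvalues of $P$.

For $g^i(\theta,x)=A^i(x)\theta+b^i(x)$, Assumption 1 holds if the coefficients are bounded, their conditional means converge geometrically and uniformly to limits $A^i,b^i$, and $\sum_ip^iA^i$ is Hurwitz. This includes the setting of [1]. The individual matrices $A^i$ need not be Hurwitz.

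**Assumption 2.** Each $\mathbb G_t$ is $\mathcal F_t$-measurable, and $\ell(t)\le L_t$ surely for a deterministic nondecreasing sequence $\{L_t\}$.

Thus the links may depend on the current state of the chain and on all estimates. Put $\chi=0$ if the graph sequence is deterministic and $\chi=1$ otherwise. Graphs independent of the chain reduce to the first case by conditioning.

We say that the agents have *independent samples* if $X_t=(X_t^1,\dots,X_t^N)$ has a product transition kernel and $g^i$ depends on $x$ only through $x^i$. Put $\nu=\sum_i(p^i)^2$ in that case and $\nu=1$ otherwise. The error is

$$
\mathcal E_t=\sum_ip^i\,\mathbf E|\theta_t^i-\theta^*|^2 .
$$

**Theorem 2.** *Suppose that Assumptions 1 and 2 hold. There are constants $c,C>0$, depending only on $\tau$, $\gamma_{\min}$, $\gamma_{\max}$ and, in Cases 2 and 3, on $\alpha_0$, for which the following hold. We write $\Lambda_t=\Lambda$ when $L_t=L$ is constant.*

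***1) Fixed step-size.*** *Let $L_t=L$, $\alpha_t=\alpha$ and $\eta_k=\eta$, with $\alpha\Lambda/\eta+\chi\eta\le c$. For all $t\ge0$,*

$$
\mathcal E_t\le C\Big[\Big(1-\frac{\alpha}{2\gamma_{\max}}\Big)^t(1+\mathcal E_0)+\nu\alpha+\Big(\frac{\alpha\Lambda}{\eta}\Big)^2+\chi\eta^2\Big].
$$

***2) Time-varying step-size, deterministic graphs.*** *Let $\alpha_t=\alpha_0/(t+1)$ with $\alpha_0\ge4\gamma_{\max}$, and let $\eta_k=\frac12$. Suppose that $T\ge1$ and $\Lambda_t\le c(t+1)$ for all $t\ge T$. Then, for all $t\ge T$,*

$$
\mathcal E_t\le C\Big[\frac{\nu}{t}+\frac{\Lambda_t^2}{t^2}+\frac{T^2(1+\mathcal E_T)}{t^2}\Big].
$$

***3) Time-varying step-size, data-dependent graphs.*** *Use the same step-sizes, and let $L_t=L$, $\eta_k=\frac12(1+k/Q)^{-1/2}$ and $T=\lceil(\Lambda/c)^2\rceil$. For all $t\ge T$,*

$$
\mathcal E_t\le C\Big[\frac{\Lambda^2}{t}+\frac{T^2(1+\mathcal E_T)}{t^2}\Big].
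$$

*In Cases 2 and 3, $1+\mathcal E_T\le C(1+\mathcal E_0)T^{2\tau\alpha_0}$.*

For the straight average, $\Lambda_t=N^6L_t$, and independent samples give $\nu=1/N$. Case 2 then has linear speedup whenever $L_t=o(\sqrt t)$. In Case 1 the limiting error is $O(\alpha)$, with $\eta=\frac12$ for deterministic graphs and $\eta=\sqrt\alpha$ for data-dependent graphs.

The next theorem shows that no choice of weights works on a larger class of networks.

**Theorem 3.** *Let the graph sequence be deterministic, and let $\alpha_t=\alpha_0/(t+1)$ with $\alpha_0>0$. The following are equivalent.*

*(i) $\ell(t)/t\to0$.*

*(ii) The rule with $\eta_k=\frac12$ gives $\mathcal E_t\to0$ for every problem satisfying Assumption 1.*

*(iii) For every such problem, some compliant stochastic matrices give $\mathcal E_t\to0$. They may be chosen with knowledge of the problem and of all future graphs.*

*Quantitatively, suppose that $\alpha_s\le1$ and that no edge enters a nonempty proper set $S$ in rounds $s,\dots,t-1$. For the noiseless scalar problem $g^i(\theta)=-\theta+\mathbf 1_{\{i\in S\}}$, all compliant stochastic matrices give*

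$$
\max_i|\theta_s^i-\theta^*|+\max_i|\theta_t^i-\theta^*|\ge\min\{\alpha_0,1\}\,p_{\min}\,\frac{t-s}{t+1}.\tag{6}
$$

By (6), the term $(L_t/t)^2$ in Theorem 2 cannot be improved, apart from its dependence on $N$.

Two examples show what happens with equal-neighbor weights $w_t^{ij}=1/|\mathcal N_t^i|$. In both, $\alpha_t=1/(t+1)$.

**Example 1 (data-dependent links).** Let $g^1=-\theta+X_t$ and $g^2=-\theta-X_t$, where the $X_t$ are independent fair signs. Both local equilibria are $0$. In even rounds both links are present. In odd rounds only the agent with the larger estimate is heard. Thus $\ell(t)\le2$.

After an even round $t$, the estimates differ by $2\alpha_t$. Their mean therefore obeys
$$m_{t+2}=(1-\alpha_{t+1})\big((1-\alpha_t)m_t+\alpha_t/2\big).$$
Both estimates converge to $1/4$, which is outside the convex hull of the local equilibria. $\Box$

**Example 2 (logarithmic gaps).** We adapt the classical counterexample recalled in [12]. Let $g^i=-\theta+b^i$ with $b=(0,0,1)$. A cycle starting at time $t$ uses $n=\lceil\log_2(t+2)\rceil$. It consists of $n$ rounds of the link $1\to2$, one of $2\to1$, $n$ of $3\to2$, and one of $2\to3$. Thus $\ell(t)=O(\log t)$.

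Whenever agent 1 hears agent 2, their estimates differ by $O(1/t)$. Over the same cycle, its local steps contract its estimate by a factor $1-\Omega(n/t)$. Hence $\theta_t^1\to0$. In the same way $\theta_t^3\to1$, so the agents never agree. $\Box$

**Technical Challenge and Proof Sketch.** The weighted mean $\sum_i\pi_t^i\theta_t^i$ follows a single-agent recursion whose weights fluctuate around $p$. By (4), these fluctuations telescope and contribute only a second-order error. Since $\pi_{t+1}$ depends only on the past, martingale arguments remain valid for data-dependent links. They fail in Example 1, where the weight of a sample depends on links chosen after it was observed.

## 4 Concluding Remarks

The limit of consensus-based stochastic approximation over one-way links can be prescribed through the weights. For deterministic graphs and step-sizes of order $1/t$, this is possible exactly when $\ell(t)=o(t)$.

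The powers of $N$ in our bounds are large, and we do not claim that they are optimal. We have not established linear speedup for data-dependent links. The rule also assumes that all agents follow it and that delivered messages are uncorrupted.

## Appendix A. List of Constants

| Symbol | Value | Role |
|---|---|---|
| $Q$ | $4N^3$ | bound on $\Vert\pi_t-p\Vert_\infty/\varepsilon_k$ |
| $\varepsilon_k$ | $\eta_kp_{\min}/Q$ | small transfer in phase $k$ |
| $\Lambda_t$ | $N^5L_t/p_{\min}$ | network constant |
| $K_t$ | $32\Lambda_t/\eta_t$ | bound on the mixing time |

In $K_t$, the tolerance is evaluated at the round number $t$, which is at least the current phase number. In the proofs, $C$ may change from line to line but depends only on the quantities listed in Theorem 2.

## Appendix B. Discussion on the Information Used

### B.1 Necessity

Deterministic anonymous agents cannot compute averages by broadcast without out-degree information [17], so some means of breaking symmetry is needed. Control messages are needed as well. Call a rule *silent* if row $i$ of $W_t$ is a function of $i$, $t$ and $\mathcal N_0^i,\dots,\mathcal N_t^i$.

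**Proposition 1.** *For $N=4$, no silent rule gives both $W_t\cdots W_s\to\mathbf 1\pi_s^\top$ for all $s$ and $\pi_s\to\mathbf 1/4$ on every fixed strongly connected graph.*

**Proof.** Consider the cycles $1\to2\to3\to4\to1$ and $1\to2\to4\to3\to1$. Consider also a third graph with edges $1\to2$, $2\to3$, $2\to4$, $3\to1$ and $4\to1$.

The weight $u_t=w_t^{21}$ is the same in all three graphs. The weight $a_t=w_t^{32}$ is the same in the first and third, and $b_t=w_t^{42}$ is the same in the second and third. If $\sum_tu_t<\infty$, then $\pi_s^2\ge\prod_{t\ge s}(1-u_t)\to1$, which is excluded. Hence $\sum_tu_t=\infty$.

In each graph,
$$\pi_{t+1}^2-\pi_t^2=\pi_{t+1}^2u_t-\sum_{i\ne2}\pi_{t+1}^iw_t^{i2}.$$
Sum over $t$ and use $\pi_t\to\mathbf 1/4$. The partial sums of $a_t$, of $b_t$, and of $a_t+b_t$ must then all be asymptotic to those of $u_t$. This is impossible. $\blacksquare$

### B.2 Logarithmic Messages

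The relay step can be serialized. Let the control information consist of the sender's label and the highest-numbered *baton* it has seen. A baton holds a serial number, a phase number, an addressee and at most one report. Only its addressee may issue the next baton.

The root issues the first baton of its phase. Each non-root agent in turn receives the baton and inserts its report, which is then addressed successively to all other agents. The last baton goes to the new root. An agent pulls when it first sees a baton of the new phase.

A phase uses at most $N^2$ batons, and each reaches its addressee within $N-1$ windows. Lemma 1 below therefore holds with $2N^3$ windows in place of $2N$. The rest of the analysis uses only that lemma. All bounds thus hold with $O(\log(N(t+1)))$ control bits per message and with $L_t$ replaced by $N^2L_t$.

## Appendix C. Distributed TD Learning

For TD(0) with features $\phi$ and discount factor $\gamma\in(0,1)$, a transition $(s,s')$ gives
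$$g^i(\theta)=\phi(s)\big(r^i(s,s')+\gamma\phi(s')^\top\theta-\phi(s)^\top\theta\big).$$
Suppose that the state chain is finite, irreducible and aperiodic, and that the features are linearly independent. The mean matrix is then negative definite [18], so Assumption 1 holds with $P$ a multiple of the identity.

For $p=\mathbf 1/N$, the point $\theta^*$ is the TD solution for the team-average reward. A shared trajectory gives $\nu=1$, and independent trajectories give $\nu=1/N$. Case 3 of Theorem 2 allows the communication graph to depend on the state of the environment.

## Appendix D. Analysis and Proofs

### D.1 The Weight Rule

Throughout this subsection, the graph sequence is recurrently connected.

**Lemma 1.** *Every phase ends, and each agent knows the ledger of a phase when it pulls in that phase. The pulls of phase $k$ all occur in $I_k$. They form a spanning tree directed away from the root, and each non-root agent pulls strictly before its children. The interval $I_k$ is covered by $2N$ consecutive windows starting at $t_k$.*

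**Proof.** We use induction on $k$. Everyone knows the initial ledger. Phase $k\ge1$ cannot start until all reports of phase $k-1$ exist. Its pulls therefore occur at times $t\ge t_k$, when all agents have entered phase $k-1$. The root holds the complete reports of phase $k-1$. Every other agent receives them from its parent and can evaluate (3) before pulling.

A parent is already in phase $k$ at the start of the round in which its child pulls. This gives the tree and the ordering.

During any window, every nonempty proper set of agents has an outgoing edge. Information that is relayed in every round thus reaches all agents within $N-1$ windows. Starting from $t_k$, the root obtains all earlier reports within $N-1$ windows. All agents enter phase $k$ within another $N-1$ windows. $\blacksquare$

**Lemma 2.** *Let $\psi(s)=2N^2s(N-s)$. For every $k$ and every set $S$,*

$$
z_k(S)\le\psi(|S|),\qquad\|J_k\|_\infty\le2N^3.\tag{7}
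$$

*Moreover, $\|\pi_t-p\|_\infty\le Q\varepsilon_k$ for $t_k\le t\le t_{k+1}$.*

**Proof.** The entries of each of $\pi_t-p$, $J_k$ and $z_k$ sum to zero. Since $z_0=J_0=0$, (7) holds for $k=0$. Assume that it holds for $k$.

*Step 1: the current phase.* Applying (7) to singletons and their complements gives $\|z_k\|_\infty\le2N^2(N-1)$. The phase has $N-1$ transfers, each at most $2N\varepsilon_k$. Hence $\|\pi_t-y_k\|_\infty\le2N^2\varepsilon_k$ for $t_k\le t\le t_{k+1}$. For these $t$,

$$
\frac{\pi_t-p}{\varepsilon_k}=u_t-J_k,\qquad u_t:=z_k+\frac{\pi_t-y_k}{\varepsilon_k},\qquad\|u_t\|_\infty\le2N^3 .
$$

This proves $\|\pi_t-p\|_\infty\le Q\varepsilon_k$.

*Step 2: the integral term.* By (3),
$$J_{k+1}=J_k+\frac1{QD_k}\sum_{t\in I_k}(u_{t+1}-J_k).$$
Since $|I_k|\le D_k$, this is a convex combination of $J_k$ and the vectors $u_{t+1}$. Therefore $\|J_{k+1}\|_\infty\le2N^3$. The same formula gives $\|J_{k+1}-J_k\|_\infty\le1$.

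*Step 3: the prices.* Write
$$z_{k+1}=z_k+\frac{y_{k+1}-y_k}{\varepsilon_k}+\zeta,\qquad
\zeta=J_{k+1}-J_k+\Big(\frac{\varepsilon_k}{\varepsilon_{k+1}}-1\Big)\frac{y_{k+1}-p}{\varepsilon_k}.$$
The condition on the tolerances gives $\|\zeta\|_\infty\le2$. The entries of $\zeta$ sum to zero, so $\zeta(S)\le2\min\{|S|,N-|S|\}\le N$.

Fix $S$ of size $s\in\{1,\dots,N-1\}$. The transfers into $S$ add at most $2N(N-1)$ to its total price, so $z_{k+1}(S)\le z_k(S)+2N^2$. This settles the case $z_k(S)\le\psi(s)-2N^2$.

Otherwise, take any $i\in S$ and $j\notin S$. Applying (7) to $S\setminus\{i\}$ and $S\cup\{j\}$ gives

$$
\begin{aligned}
z_k^i-z_k^j&\ge2z_k(S)-\psi(s-1)-\psi(s+1)\\
&>2\psi(s)-\psi(s-1)-\psi(s+1)-4N^2=0 .
\end{aligned}
$$

Thus the root lies in $S$, and the tree has an edge leaving $S$. By (2), this edge removes $2N$ from the total price of $S$. Each of the fewer than $N$ tree edges entering $S$ adds only $1$. Therefore
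$$z_{k+1}(S)\le z_k(S)-2N+N+\zeta(S)\le\psi(s).\qquad\blacksquare$$

**Lemma 3.** *The matrices $W_t$ are stochastic, $\pi_{t+1}^\top W_t=\pi_t^\top$, and $|W_tx|_{t+1}\le|x|_t$. If $x'=W_{t_{k+1}-1}\cdots W_{t_k}x$, then*

$$
|x'|_{t_{k+1}}\le e^{-\varepsilon_k/(4N)}|x|_{t_k}.\tag{8}
$$

**Proof.** Lemma 2 gives $p^i/2\le\pi_t^i\le3p^i/2$. In particular $y_k^i>0$, so the weights in (2) lie in $(0,1)$.

Suppose that $i$ pulls the amount $f$ from $j$ in round $t\in I_k$. By Lemma 1, no agent pulls from $i$ in rounds $t_k,\dots,t$. Hence $\pi_t^i=y_k^i$ and $\pi_{t+1}^i=y_k^i+f$. It follows that
$$\pi_{t+1}^iw_t^{ii}=\pi_t^i,\qquad \pi_{t+1}^iw_t^{ij}=f.$$
The first equality is the required identity in column $i$. If an agent $j$ does not pull in round $t$, entry $j$ of $\pi_{t+1}^\top W_t$ equals $\pi_{t+1}^j$ plus the amounts pulled from $j$. This sum is $\pi_t^j$.

Consequently $W_t$ preserves the weighted mean. The identity
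$$(1-w)|a|^2+w|b|^2-|(1-w)a+wb|^2=w(1-w)|a-b|^2$$
then gives
$$
|x|_t^2-|W_tx|_{t+1}^2=\sum_{\text{pulls in round }t}f\,(1-w_t^{ij})\,|x^i-x^j|^2\ge0 .
$$

Now follow $x$ through phase $k$. Each agent changes its value at most once. When $i$ pulls with weight $w$, its parent $j$ already holds its final value $x'^j$. Thus $x'^i-x'^j=(1-w)(x^i-x'^j)$, and this pull decreases the squared seminorm by at least $\varepsilon_k|x'^i-x'^j|^2$.

By the Cauchy–Schwarz inequality along paths of the tree,
$$|x'|_{t_{k+1}}^2\le\max_i|x'^i-x'^{\,\mathrm{root}}|^2\le N\sum_{\text{tree edges}}|x'^i-x'^j|^2.$$
Hence $|x|_{t_k}^2\ge(1+\varepsilon_k/N)|x'|_{t_{k+1}}^2$. Since $\log(1+u)\ge u/2$ on $[0,1]$, (8) follows. $\blacksquare$

**Proof of Theorem 1.** Compliance and causality are built into the rule. Lemmas 1–3 give the remaining initial assertions and part (a).

For part (b), the bound (8) and $\sum_k\eta_k=\infty$ show that the disagreement tends to zero. The weighted mean is preserved and $\pi_t\ge p/2$, so $W_t\cdots W_s\to\mathbf 1\pi_s^\top$. Any absolute probability sequence $\{\pi'_t\}$ satisfies $\pi_s'^\top=\pi_{t+1}'^\top W_t\cdots W_s\to\pi_s^\top$, which proves uniqueness.

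For part (c), a window starting at $r$ has length at most $L_r$, and $L_r$ is nondecreasing. Lemma 1 therefore gives

$$
|I_k\cap[0,t]|\le2NL_t,\qquad\sum_{r\in I_k}\frac1{L_r}\le2N.\tag{9}
$$

Put $a_l=\eta_lD_l$. By (3) and summation by parts,
$$
\sum_{r<t_{k+1}}(\pi_{r+1}-p)=p_{\min}\Big(a_kJ_{k+1}-\sum_{l=1}^k(a_l-a_{l-1})J_l\Big).
$$
For $l\le k$ we have $|a_l-a_{l-1}|\le\eta_0(D_l-D_{l-1})+D_k(\eta_{l-1}-\eta_l)$. Thus
$$a_k+\sum_{l=1}^k|a_l-a_{l-1}|\le2\eta_0D_k\le D_k.$$
By (7) and (9), the phases completed by round $t$ contribute at most $4N^4L_tp_{\min}$ in absolute value to each coordinate of the sum in (4). An unfinished phase contributes at most $NL_tp_{\min}$. Since $Np_{\min}\le1$, this proves (4).

Finally, $r\in I_k$ implies $r\ge k$, and hence $\eta_r\le\eta_k$. By (9),
$$\sum_{r\in I_k}\frac1{K_r}\le\frac{\eta_kp_{\min}}{16N^4}=\frac{\varepsilon_k}{4N}.$$
Apply (8) to the complete phases in $[s,t)$, and nonexpansiveness to the remaining rounds. At most two phases are incomplete, and together they cost a factor of at most $e^{\varepsilon_0/(2N)}\le2$. This proves (5). $\blacksquare$

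### D.2 Finite-Time Bounds

Define $\lambda_{s,t}=\prod_{r=s}^{t-1}\big(1-\alpha_r/(2\gamma_{\max})\big)$.

**Lemma 4.** *Suppose that Assumptions 1 and 2 hold, and that $\alpha_t$ is constant or equals $\alpha_0/(t+1)$ with $\alpha_0>0$. Let $\rho_t$ be deterministic numbers such that, surely,*
$$\rho_t\ge\alpha_tK_t+\chi\|\pi_{t+1}-\pi_t\|_1.$$
*There are constants $c,C$, with the same dependence as in Theorem 2, such that if $\rho_t\le c$ for all $t\ge T$, then $\mathcal E_t\le C\Omega_t$ for all $t\ge T$, where*

$$
\Omega_t=\lambda_{T,t}(1+\mathcal E_T)+\max_{T\le s\le t}\lambda_{s,t}(\nu\alpha_s+\rho_s^2).
$$

**Proof.** Put
$$\bar\theta_t=\sum_i\pi_t^i\theta_t^i,\qquad e_t=\bar\theta_t-\theta^*,\qquad\Delta_t=|\theta_t|_t,\qquad S_t^2=1+|e_t|^2+\Delta_t^2.$$
Thus $S_t^2=1+\sum_i\pi_t^i|\theta_t^i-\theta^*|^2$. We repeatedly use $|h(\theta)|\le\|h\|\max\{1,|\theta-\theta^*|\}$.

*Step 1: disagreement.* Under the weights $\pi_{t+1}$, the vectors $v_t^i$ have mean $\bar\theta_t$ and disagreement at most $\Delta_t$. The local increments in (1) therefore have weighted root mean square at most $\tau\alpha_tS_t$. In particular,

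$$
|e_{t+1}-e_t|\le\tau\alpha_tS_t,\qquad S_{t+1}\le(1+\tau\alpha_t)S_t.\tag{10}
$$

Set $Y_T=2\Delta_T$ and $Y_{t+1}=e^{-1/K_t}Y_t+2\tau\alpha_tS_t$. Applying (5) to $\theta_T$ and to each later increment gives $\Delta_t\le Y_t$. Since $e^{-1/K_t}\le1-1/(2K_t)$, convexity of the square gives

$$
Y_{t+1}^2\le\Big(1-\frac1{2K_t}\Big)Y_t^2+C\alpha_t^2K_tS_t^2.\tag{11}
$$

*Step 2: decomposition of the drift.* Define the random Lipschitz maps
$$U_t=\sum_{r<t}\sum_i(\pi_{r+1}^i-p^i)\bar g^i,\qquad
h_t=\begin{cases}\sum_i\sum_{n\ge0}\pi_{t+n+1}^i\,g_n^i(\cdot,X_t),&\chi=0,\\[2pt] \sum_i\pi_t^i\sum_{n\ge0}g_n^i(\cdot,X_t),&\chi=1.\end{cases}$$
When $\chi=0$, all the $\pi_r$ are deterministic. When $\chi=1$, the vector $\pi_{t+1}$ is $\mathcal F_t$-measurable. The Markov property gives $\mathbf E[g_n^i(\cdot,X_{t+1})\mid\mathcal F_t]=g_{n+1}^i(\cdot,X_t)$. In both cases, therefore,
$$\sum_i\pi_{t+1}^ig_0^i(\cdot,X_t)=h_t-\mathbf E[h_{t+1}\mid\mathcal F_t]+R_t,$$
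where
$$R_t=\chi\sum_i(\pi_{t+1}^i-\pi_t^i)\sum_{n\ge0}g_n^i(\cdot,X_t).$$
With $H_t=h_t-U_t$ and $M_{t+1}=h_{t+1}-\mathbf E[h_{t+1}\mid\mathcal F_t]$, this becomes

$$
\sum_i\pi_{t+1}^ig^i(\cdot,X_t)=\bar g+H_t-H_{t+1}+M_{t+1}+R_t.\tag{12}
$$

By (4), both $\|H_t\|$ and $\|H_{t+1}\|$ are at most $CK_t$. Also $\|R_t\|\le\tau\rho_t$.

The vector $M_{t+1}(\bar\theta_t)$ is a sum of $N$ conditionally centered terms, and the $i$th has norm at most $3\tau p^iS_t$. With independent samples, these terms are conditionally independent. With either definition of $\nu$, it follows that

$$
\mathbf E\big[|M_{t+1}(\bar\theta_t)|^2\mid\mathcal F_t\big]\le9\tau^2\nu S_t^2.\tag{13}
$$

*Step 3: the corrected error.* Let $\tilde e_t=e_t+\alpha_tH_t(\bar\theta_t)$, which is $\mathcal F_t$-measurable. By (1) and (12),
$$\tilde e_{t+1}=\tilde e_t+\alpha_t\bar g(\theta^*+\tilde e_t)+\alpha_tM_{t+1}(\bar\theta_t)+\alpha_t\xi_t,$$
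where

$$
\begin{aligned}
\xi_t={}&\big[\bar g(\bar\theta_t)-\bar g(\theta^*+\tilde e_t)\big]+R_t(\bar\theta_t)
+\sum_i\pi_{t+1}^i\big[g^i(v_t^i,X_t)-g^i(\bar\theta_t,X_t)\big]\\
&+\Big[\frac{\alpha_{t+1}}{\alpha_t}H_{t+1}(\bar\theta_{t+1})-H_{t+1}(\bar\theta_t)\Big].
\end{aligned}
$$

The first two terms have norm at most $C\rho_tS_t$, and the third at most $\tau\Delta_t$. The last has norm at most $C\alpha_tK_tS_t$, by (10) and $0\le1-\alpha_{t+1}/\alpha_t\le C\alpha_t$. Hence $|\xi_t|\le C(\rho_tS_t+Y_t)$.

Let $V_t=\tilde e_t^\top P\tilde e_t$. Expand $V_{t+1}$ and use Assumption 1(i), the conditional centering of $M_{t+1}$, and (13). This gives

$$
\begin{aligned}
\mathbf E[V_{t+1}\mid\mathcal F_t]\le{}&V_t-\alpha_t|\tilde e_t|^2+C\alpha_t|\tilde e_t|(\rho_tS_t+Y_t)\\
&+C\alpha_t^2\big(|\tilde e_t|^2+\nu S_t^2+(\rho_tS_t+Y_t)^2\big).
\end{aligned}
$$

We have $\alpha_t\le\rho_t\le c$. For small $c$, Young's inequality yields

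$$
\mathbf E[V_{t+1}\mid\mathcal F_t]\le\Big(1-\frac{3\alpha_t}{4\gamma_{\max}}\Big)V_t+C\alpha_tY_t^2+C\alpha_t(\nu\alpha_t+\rho_t^2)S_t^2.\tag{14}
$$

*Step 4: boundedness.* Put $\Psi_t=V_t+Y_t^2$. Since $|\tilde e_t-e_t|\le C\rho_t(1+|e_t|)$, for small $c$ we have $S_t^2\le C(1+\Psi_t)$ and $\Psi_T\le CS_T^2$.

Add (11) and (14), and use $1/K_t\ge\alpha_t/c$. For small $c$,
$$
\begin{aligned}
\mathbf E\Psi_{t+1}&\le\Big(1-\frac{3\alpha_t}{4\gamma_{\max}}\Big)\mathbf E\Psi_t+C\alpha_t\rho_t(1+\mathbf E\Psi_t)\\
&\le\Big(1-\frac{\alpha_t}{2\gamma_{\max}}\Big)\mathbf E\Psi_t+C\alpha_t .
\end{aligned}
$$
Thus $\mathbf ES_t^2\le C\big(1+\lambda_{T,t}(1+\mathcal E_T)\big)$, and so

$$
(\nu\alpha_t+\rho_t^2)\,\mathbf ES_t^2\le C\Omega_t.\tag{15}
$$

*Step 5: the rate.* By its definition, $\Omega_{t+1}\ge\big(1-\alpha_t/(2\gamma_{\max})\big)\Omega_t$. For small $c$, this is at least $\big(1-1/(4K_t)\big)\Omega_t$. Since $\alpha_t^2K_t\le\rho_t^2/K_t$, (11) and (15) give
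$$\mathbf EY_{t+1}^2\le\Big(1-\frac1{2K_t}\Big)\mathbf EY_t^2+\frac{C\Omega_t}{K_t}.$$
Induction gives $\mathbf EY_t^2\le C\Omega_t$. Substituting this and (15) into (14),
$$\mathbf EV_{t+1}\le\Big(1-\frac{3\alpha_t}{4\gamma_{\max}}\Big)\mathbf EV_t+C\alpha_t\Omega_t .$$
A second induction gives $\mathbf EV_t\le C\Omega_t$. Finally, $p\le2\pi_t$, so
$$\mathcal E_t\le2\,\mathbf E\big[|e_t|^2+\Delta_t^2\big]\le C\,\mathbf E\big[V_t+\rho_t^2S_t^2+Y_t^2\big]\le C\Omega_t.\qquad\blacksquare$$

**Proof of Theorem 2.** We apply Lemma 4, decreasing $c$ as needed. For $t\in I_k$, the rule gives

$$
\|\pi_{t+1}-\pi_t\|_1\le4N^2\varepsilon_k\le\eta_k/N^2.\tag{16}
$$

In Case 1, take $T=0$ and $\rho_t=32\alpha\Lambda/\eta+\chi\eta$.

In Cases 2 and 3, the condition $\alpha_0\ge4\gamma_{\max}$ gives $\lambda_{s,t}\le(s+1)^2/(t+1)^2$. Whenever $(s+1)\rho_s$ is nondecreasing, we therefore have
$$\Omega_t\le\nu\alpha_t+\rho_t^2+\frac{(T+1)^2}{(t+1)^2}(1+\mathcal E_T).$$

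In Case 2, take $\rho_t=64\alpha_0\Lambda_t/(t+1)$.

In Case 3, $K_t\le64\Lambda\sqrt{t+1}$. If $t\in I_k$, then $t+1\le2NL(k+1)$ by Lemma 1. Hence $1+k/Q\ge(t+1)/(8N^4L)$, and the right side of (16) is at most $\sqrt{2L/(t+1)}$. We may thus take $\rho_t=C\Lambda/\sqrt{t+1}$.

The bound on $\mathcal E_T$ follows by iterating the second inequality in (10), which holds for all $t\ge0$. $\blacksquare$

### D.3 The Exact Network Condition

**Proof of Theorem 3.** Suppose that (i) holds. Then $\ell(t)$ is finite for all $t$, and $L_t=\max_{s\le t}\ell(s)$ is $o(t)$. Lemma 4 applies for large $T$ with $\rho_t=\alpha_tK_t\to0$. Since $\sum_t\alpha_t=\infty$, we have $\Omega_t\to0$. This proves (ii), and (ii) plainly implies (iii).

We next prove (6). The stated problem satisfies Assumption 1 with $P=\frac12$ and $\theta^*=p(S)\le1-p_{\min}$. Let $m_r=\min_{i\in S}\theta_r^i$. For $s\le r<t$, agents in $S$ hear only agents in $S$. Hence $m_{r+1}\ge(1-\alpha_r)m_r+\alpha_r$, and

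$$
1-m_t\le\Phi\,(1-m_s),\qquad\Phi=\prod_{r=s}^{t-1}(1-\alpha_r)\le\Big(\frac{s+1}{t+1}\Big)^{\alpha_0}.
$$

Write $a_r=\max_i|\theta_r^i-\theta^*|$. Then $1-\theta^*-a_t\le\Phi(1-\theta^*+a_s)$, so $a_s+a_t\ge(1-\Phi)p_{\min}$. The inequality $1-u^{\alpha_0}\ge\min\{\alpha_0,1\}(1-u)$ for $u\in[0,1]$ now gives (6).

Finally, suppose that (i) fails. Then for some $\delta>0$ there are infinitely many $s$ for which the union of the graphs over $[s,s+\lceil\delta s\rceil)$ is not strongly connected. Each such union has a nonempty proper set with no entering edge, and some set $S$ occurs infinitely often. For the problem associated with this $S$, the right side of (6) stays bounded away from zero along these intervals. Since (6) holds for every choice of compliant stochastic matrices, (iii) fails. $\blacksquare$
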